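# Which engines make speed planning a convex problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardizzoni, Consolini, Laurini and Locatelli showed that the non-convex problem of trading travel time against energy along a given road has an exact convex relaxation. Their engine delivers the same maximum power at every speed. We allow a general non-increasing traction curve and determine which curves keep this hidden convexity. They are exactly the sums of a constant-power term and a concave function of the squared speed whose slope is at most the drag coefficient. For these curves the relaxation is exact and there is a single local minimizer. For every other curve, a sufficiently heavy vehicle has a road, without speed limits, with two global minimizers at one weight and a non-global local minimizer at nearby weights. In particular, among engines of bounded power, only the constant-power engine is free of such minimizers for every drag coefficient.

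## 1 Introduction

The largest force that an engine can deliver depends on the speed $v$. In [1] this force is $P/v$, and the resulting speed planning problem turns out to be convex in disguise. Real traction curves have gear changes, torque plateaus and field-weakening regions. We ask whether the hidden convexity belongs to speed planning in general or to the law $P/v$.

We consider the continuous model behind [1], with a general traction curve $\Phi$ and in the units of Appendix A. Set $\tau(w)=w^{-1/2}$ and $\psi(F)=\max\{\eta F,F\}$. The problem is

$$\min_w\ J_\lambda(w)=T(w)+\lambda E(w),\qquad T(w)=\int_0^L\tau(w)\,ds,\quad E(w)=\int_0^L\psi(F)\,ds, \tag{1}$$

subject to

$$w'=F-\Gamma w-G(s),\qquad w(0)=w_{\rm init}, \tag{2}$$

$$0\le w\le w^{\max}(s),\qquad |F|\le \bar F, \tag{3}$$

$$F\le\Phi(w). \tag{4}$$

The unknown $w$ is the squared speed, and it determines the force $F$ through (2). The weight is $\lambda>0$, the drag coefficient is $\Gamma>0$, and $\eta\in[0,1]$ is the recovered share of braking energy. For a vehicle of mass $M$, the bounded piecewise continuous function $G=Mg(\sin\alpha+c)$ collects grade and rolling resistance, and $\bar F=Mg\mu$ is the grip limit of the tyres.

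A *feasible profile* is a Lipschitz function $w$ with $T(w)<\infty$ that satisfies (2)–(4), the conditions on $F$ holding almost everywhere. Local minimizers are understood in the uniform norm.

Throughout, $\Phi:(0,\infty)\to(0,\infty)$ is continuous, non-increasing and piecewise $C^2$, with finitely many break points, called *corners*. A corner is *convex* if $\Phi'$ jumps upward there. All other values of $w$ are *regular*. The model of [1] is $\Phi=P\tau$.

We fix $\Phi,\Gamma,\eta$ and let the remaining data vary. Let $\bar w=\inf\{w>0:\Phi(w)\le\bar F\}$ be the critical squared speed. We call an instance *mild* if

$$G(s)+\Gamma\bar w\le\bar F\qquad\text{for all } s. \tag{5}$$

This is the critical-speed condition of [1] for vanishing step, imposed along the whole road.

### 1.1 Literature review

#### 1.1.1 Convex relaxations

Relaxing the relation between speed and time per unit distance is common in energy management, for instance for race cars [4]. Exactness results are given in [5] for trains with constant power limits, in [6] for networks of converters and buffers, and in [1]. The sequel [2] shows that the feasible set is a lattice, obtains an exact relaxation by bound tightening, and derives a dynamic programming method. Lattice arguments for minimum-time planning appear in [3]. These works give sufficient conditions for particular formulations. We know of no result that identifies the engines for which a convex formulation can exist.

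#### 1.1.2 Optimal train control

The same dynamics have been studied with the maximum principle [7, 10]. Howlett, Pudney and Vu [8] locate a full-power phase around a steep climb by minimizing a local functional. Albrecht, Howlett, Pudney and Vu [9] deduce uniqueness from a local convexity property. The function $V$ of Section 3.3 is essentially this functional, and we decide when it can have a strict local maximum.

Reference [10] treats general non-increasing traction bounds and includes a uniqueness analysis for a prescribed journey time. We have not compared its hypotheses with ours in detail. For the weighted problem, our result shows that monotonicity of the traction bound does not imply uniqueness.

### 1.2 Statement of contribution

Let $0<W\le\infty$. We say that $\Phi$ is of *constant-power type on* $(0,W)$ if, on that interval,

$$\Phi(w)=\frac{P}{\sqrt w}+H(w),\qquad P\ge0,\quad H\text{ concave},\quad H'\le\Gamma. \tag{6}$$

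Our contributions are as follows.

1. Under (6), the relaxation of [1] extends, remains exact, and leaves no other local minimizer. This part adapts the perturbation idea of [1].
2. Condition (6) is necessary, for every top speed, for the optimal cost to be convex in $w_{\rm init}$. This is the central step.
3. If (6) fails on $(0,\infty)$, a single road exhibits non-uniqueness, a jump of the optimal travel time, and non-global local minimizers.

The general construction in item 3 may use very low and very high speeds. For gear changes and for field weakening we give constructions within a moderate range of speeds.

#### 1.2.1 Paper organization

Section 2 introduces the relaxation. Section 3 states the characterization and proves its three parts. Section 4 contains the two examples, and Section 5 concludes. Appendix A explains the units and proves a preliminary lemma.

## 2 Convex relaxation of Problem (1)–(4)

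Suppose that (6) holds and $w^{\max}\le W$. If $P=0$, the problem is already convex and is its own relaxation. If $P>0$, we follow [1] and replace $\tau(w)$ by a variable $t\ge\tau(w)$, both in the objective and in the bound $F\le P\tau(w)+H(w)$. Eliminating $t$ gives

$$\min_w\ \hat J_\lambda(w)=\int_0^L\left(\max\left\{\tau(w),\frac{F-H(w)}{P}\right\}+\lambda\psi(F)\right)ds\quad\text{subject to (2), (3)}. \tag{7}$$

This problem is convex, and $\hat J_\lambda=J_\lambda$ on feasible profiles. A *relaxed profile* is a Lipschitz function with $T<\infty$ that satisfies (2) and (3).

For a general $\Phi$, put $\Psi(w)=\Phi(w)-\Gamma w$, so that $\Psi'\le-\Gamma$. Motion at full traction obeys

$$y'=\Psi(y)-G(s). \tag{8}$$

We write $\vee$ and $\wedge$ for the pointwise maximum and minimum. The following facts are proved in Appendix A.

**Lemma 2.1.**

(i) *$J_\lambda$ attains its minimum on every nonempty set of feasible profiles defined by a condition that is closed under uniform convergence. The same holds for $\hat J_\lambda$ and relaxed profiles.*

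(ii) *If $w$ and $z$ are feasible, so are $w\vee z$ and $w\wedge z$, and*
$$J_\lambda(w\vee z)+J_\lambda(w\wedge z)=J_\lambda(w)+J_\lambda(z).$$

(iii) *Let $w$ be feasible and let $y$ be a positive solution of (8) on an interval. Then $(w-y)^+$ is non-increasing there. If $w\ge y$ at a point, then $w\ge y$ at all earlier points of the interval.*

## 3 Main results

**Question 3.1.** *For which traction curves does Problem (1)–(4) behave as a convex problem on all mild instances?*

**Theorem 3.2.** *Fix $\Phi$, $\Gamma$ and $\eta$.*

1. *Suppose that $\Phi$ is of constant-power type on $(0,W)$. On mild instances with $w^{\max}\le W$, the relaxation is exact and the optimal value is convex in $w_{\rm init}$. Each such instance, if feasible, has exactly one local minimizer.*
2. *Suppose that $\Phi$ is not of constant-power type on $(0,W)$. Then the optimal value of some mild instance with $w^{\max}\equiv W$ is not convex in $w_{\rm init}$.*
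3. *Suppose that $\Phi$ is not of constant-power type on $(0,\infty)$. For every sufficiently large $\bar F$, there are a piecewise constant $G$ satisfying (5), an initial speed and a weight $\lambda^*>0$ such that, with no speed limit:*
   - *for $\lambda=\lambda^*$ there are two global minimizers with different travel times;*
   - *for every $\lambda$ slightly larger than $\lambda^*$ there is a local minimizer that is not global.*

Part 2 excludes every exact formulation that is jointly convex in $w_{\rm init}$ and in its own variables, whatever these are. Part 3 excludes every homeomorphic change of variables into a convex problem. It also shows that a sweep over $\lambda$, as used in [1] to draw the Pareto front, can skip a whole interval of travel times.

**Corollary 3.3.** *The following are equivalent:*

(a) *on every mild instance, all local minimizers are global;*

(b) *every feasible mild instance has a unique global minimizer;*

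(c) *on every mild instance, the optimal value is convex in $w_{\rm init}$;*

(d) *$\Phi=P\tau+H$ on $(0,\infty)$, with $P\ge0$, $H$ concave and $0\le H'\le\Gamma$.*

*They hold for every $\Gamma>0$ if and only if $\Phi=P\tau+F_0$ with constants $P,F_0\ge0$. If, in addition, the power $\sqrt w\,\Phi(w)$ is bounded, then $\Phi=P\tau$.*

**Proof.** For $W=\infty$, the function $H$ in (6) is concave and bounded below at infinity, hence non-decreasing. The equivalences now follow from Theorem 3.2. Since $H$ is bounded near $0$, we have $P=\lim_{w\to0}\sqrt w\,\Phi(w)$, so the decomposition does not depend on $\Gamma$. Letting $\Gamma\to0$ makes $H$ a constant $F_0$. Positivity of $\Phi$ gives $F_0\ge0$, and bounded power gives $F_0=0$. $\square$

The next three subsections prove the three parts of Theorem 3.2.

### 3.1 Exactness conditions

**Proposition 3.4.** *Assume (6) with $P>0$, and consider a mild instance with $w^{\max}\le W$. Let $u$ be a relaxed profile that violates (4). There is a relaxed profile $\tilde u\le u$ with $\hat J_\lambda(\tilde u)<\hat J_\lambda(u)$. Moreover, if $w$ is feasible, $\varepsilon\ge0$ and $u\ge w-\varepsilon$, then $\tilde u\ge w-\varepsilon$.*

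**Proof.** Let $F_u$ be the force of $u$. Choose $s_1<L$ at which $u$ is positive and differentiable, $G$ is continuous, and $\Phi(u(s_1))<F_u(s_1)\le\bar F$. Since $P>0$, we have $\Phi(0+)=\infty$. Hence $0<\bar w<u(s_1)$ and $\Phi(\bar w)=\bar F$.

Let $y$ solve (8) on $[s_1,L]$ with $y(s_1)=u(s_1)$. Condition (5) says that $\Psi(\bar w)\ge G$, so $y\ge\bar w$ and $0<\Phi(y)\le\bar F$. Because $y'(s_1)<u'(s_1)$, there is a maximal interval $(s_1,s_2)$ on which $y<u$. Either $y(s_2)=u(s_2)$ or $s_2=L$. Replacing $u$ by $y$ on $[s_1,s_2]$ therefore gives a relaxed profile $\tilde u$.

The integrand of (7) is at least $(F-H(w))/P+\lambda F$, with equality along $y$. The function $D(w)=\Gamma w-H(w)$ is non-decreasing. By (2),

$$\hat J_\lambda(u)-\hat J_\lambda(\tilde u)\ge\Big(\frac1P+\lambda\Big)\big(u(s_2)-y(s_2)\big)+\int_{s_1}^{s_2}\Big(\frac{D(u)-D(y)}P+\lambda\Gamma(u-y)\Big)ds>0 .$$

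The last claim follows from Lemma 2.1(iii). $\square$

**Proof of Theorem 3.2, part 1.** If $P=0$, the constraints are convex and $J_\lambda$ is strictly convex, which gives all the claims.

Let $P>0$. If a relaxed profile exists, then (7) has a minimizer, and all its minimizers are feasible by Proposition 3.4. So the two problems have the same value and the same global minimizers. The value is convex in $w_{\rm init}$ because (7) is jointly convex in $w$ and $w_{\rm init}$. The midpoint of two minimizers also minimizes (7), so it is feasible. Strict convexity of $J_\lambda$ then gives uniqueness.

Now let $w$ minimize $J_\lambda$ among the feasible profiles within distance $\varepsilon>0$ of $w$. Let $u$ minimize $\hat J_\lambda$ among the relaxed profiles in the same closed ball. The replacement in Proposition 3.4 stays in this ball, so $u$ is feasible. Hence
$$\hat J_\lambda(u)=J_\lambda(u)\ge J_\lambda(w)=\hat J_\lambda(w).$$
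Thus $w$ is a local minimizer of the convex problem (7), and therefore the global one. $\square$

### 3.2 Necessity of the conditions

A *run* is a positive solution $y$ of (8) on finitely many consecutive segments, on each of which $G$ is constant, such that $y$ takes regular values at all segment ends. On each segment, $y$ is either constant (a *plateau*) or strictly monotone (a *ramp*).

Let $\ell$ be a smooth function on $(0,\infty)$. Keeping the road fixed, let $y_x$ be the solution with initial value $x$, and set

$$V(x)=\int\ell(y_x)\,ds,\qquad q=-V'(x_0),\qquad m=V''(x_0),$$

where $x_0$ is the initial value of $y$. We call $(q,m)$ the *pair* of the run. We build runs backward, by placing new segments in front.

**Proposition 3.5.** *The function $V$ is $C^2$ near $x_0$, and the following hold.*

(i) *A sufficiently steep ramp, placed before or after a run, moves its initial or final value to any regular value. It changes the pair arbitrarily little.*

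(ii) *If a plateau at level $w$ is placed in front, the pair evolves with the length of the plateau according to*
$$\dot q=-\ell'(w)+\Psi'(w)\,q,\qquad \dot m=\ell''(w)-\Psi''(w)\,q+2\Psi'(w)\,m. \tag{9}$$

(iii) *If $q>0$ and $w_*$ is a convex corner, a short ramp across $w_*$, joined to the front of the run by (i), makes $m$ arbitrarily negative. It changes $q$ arbitrarily little.*

**Proof.** For a single segment, let $\varphi(x)$ be the exit value and $K(x)$ the integral of $\ell$. Placing the segment in front replaces $V$ by $K+V\circ\varphi$, and the pair by

$$\big(q\varphi'-K',\ \ m\varphi'^2-q\varphi''+K''\big). \tag{10}$$

Near a plateau, $\Psi$ is $C^2$, and hence so are $\varphi$ and $K$. For a plateau of small length $d$,
$$(\varphi',\varphi'',K',K'')=(1,0,0,0)+d\,(\Psi',\Psi'',\ell',\ell'')+o(d).$$
Together with (10), this gives (9).

The length of a ramp is $\int_x^{\varphi(x)}dy/(\Psi(y)-G)$, and $K(x)=\int_x^{\varphi(x)}\ell(y)\,dy/(\Psi(y)-G)$. With $n=\Psi(x)-G$, differentiation gives

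$$\varphi'=\frac{\Psi(\varphi)-G}{n},\qquad \varphi''=\frac{\varphi'\,\big(\Psi'(\varphi)-\Psi'(x)\big)}{n},$$

$$K'=\frac{\ell(\varphi)-\ell(x)}{n},\qquad K''=\frac{\ell'(\varphi)\varphi'-\ell'(x)-K'\Psi'(x)}{n}.$$

These formulas require only the two end values to be regular, so $V$ is $C^2$. With the end values fixed and $|G|\to\infty$, we get $(\varphi',\varphi'',K',K'')\to(1,0,0,0)$. This and the continuity of (10) prove (i).

For (iii), let $\Delta>0$ be the jump of $\Psi'$ at $w_*$. Take the ramp from $w_*+\varepsilon$ to $w_*-\varepsilon$ with $G=\Psi(w_*)+\delta$, where $\delta>0$. As $\varepsilon\to0$, the pair (10) tends to $(q,\,m-q\Delta/\delta)$. Choose $\delta$ small, and then $\varepsilon$ small. $\square$

The next proposition is the main step. Its idea is that a failure of (6) at one speed imposes a growth condition at all low speeds, and that this condition improves itself until it cannot be met.

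**Proposition 3.6.** *Let $\ell=\tau$. If every run with values in $(0,W)$ has $m\ge0$, then $\Phi$ is of constant-power type on $(0,W)$.*

**Proof.** Every run has $q>0$, since $\tau'<0$ and $\partial_xy_x>0$. By Proposition 3.5(iii), there is no convex corner in $(0,W)$.

*Step 1: an invariant set.* Put

$$R(w)=\frac{\Psi'(w)}{\tau'(w)}>0,\qquad p=\frac1q,\qquad b=\frac{m}{q^2}.$$

We have $\Psi''=R'\tau'+R\tau''$ and $\tau''=-\frac3{2w}\tau'$. So (9) becomes

$$\dot p=|\tau'|\,p\,(R-p),\qquad \dot b=|\tau'|\,p\,\Big(R'-\frac{3}{2w}(R-p)-2b\Big).$$

Along a plateau, $p$ moves monotonically toward $R(w)$, so the common factor $|\tau'|p$ stays between positive constants. Removing it by a change of parameter leaves a linear system. The orbit of $(p,b)$ consists of the points

$$\begin{aligned}p_\xi&=R(w)-\xi\,(R(w)-p),\\ b_\xi&=\xi^2b+(1-\xi)\Big[\frac{1+\xi}{2}R'(w)-\frac{3\xi}{2w}(R(w)-p)\Big],\end{aligned}\tag{11}$$

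where $\xi$ decreases from $1$ toward $0$.

Let $S\subset[0,\infty)^2$ be the closure of the set of points $(p,b)$ of all runs with values in $(0,W)$. By Proposition 3.5(i),(ii) and continuity, (11) maps $S$ into itself for every regular $w<W$ and every $\xi\in[0,1]$. Taking $\xi=0$ gives

$$\big(R(w),\tfrac12R'(w)\big)\in S. \tag{12}$$

Hence $R'\ge0$ at regular points. Since no corner is convex, $R$ can only jump upward. Thus $R$ is non-decreasing on $(0,W)$.

Define $P=R(0+)\ge0$ and $H=\Phi-P\tau$. At regular points,

$$H'=\Gamma-|\tau'|(R-P)\le\Gamma,\qquad H''=|\tau'|\Big(\frac{3}{2w}(R-P)-R'\Big).$$

Since $H$ has no convex corner, it remains to show that $H''\le0$. Suppose that $H''(w_1)>0$ at a regular $w_1<W$.

*Step 2: a lower bound at low speeds.* Choose $p_1>P$ with
$$R'(w_1)<\frac3{2w_1}\big(R(w_1)-p_1\big),$$
and let $S_1=S\cap\{p\le p_1\}$. Apply (11) with $w=w_1$ and a fixed $\xi<1$ close to $1$. The square bracket is bounded above by a negative constant on $S_1$, while $b_\xi\ge0$. So there is $c_0>0$ such that

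$$b\ge c_0\quad\text{on } S_1. \tag{13}$$

Choose $w_2\in(0,W)$ so that $(0,w_2]$ contains no corner and $R(w_2)\le p_1$. By (12) and (13),

$$R'\ge2c_0\quad\text{on }(0,w_2]. \tag{14}$$

*Step 3: an extremal function.* For $0<w\le w_2$, define

$$N(w)=\sup_{(p,b)\in S_1}\frac{R(w)-p}{\sqrt b}.$$

By (13), $N$ is finite and locally Lipschitz. It is positive, by (14) and by (12) at a level below $w$. A maximizing sequence therefore has bounded $b$, so the supremum is attained at some $(p,b)\in S_1$ with $p<R(w)$.

Apply (11) to this maximizer, at the same level $w$ and with $0<\xi<1$. The image lies in $S_1$, and $R(w)-p_\xi=\xi(R(w)-p)$. Maximality forces $b_\xi\ge\xi^2b$, so the square bracket in (11) is non-negative. Letting $\xi\to1$ gives

$$R'(w)\ge\frac3{2w}\big(R(w)-p\big).$$

The function $u\mapsto(R(u)-p)/\sqrt b$ touches $N$ from below at $w$. Hence, at every $w<w_2$ where $N$ is differentiable,

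$$N'(w)=\frac{R'(w)}{\sqrt b}\ge\frac3{2w}N(w).$$

It follows that $N(w)/w^{3/2}$ is non-decreasing. So $N(w)\le Cw^{3/2}$ on $(0,w_2]$ for some constant $C$.

*Step 4: contradiction.* Let $0<u\le w_2/2$. Use the point (12) at level $u$ in the definition of $N(2u)$. With (14), we obtain

$$2c_0u\le R(2u)-R(u)\le N(2u)\sqrt{R'(u)/2}\le 2Cu^{3/2}\sqrt{R'(u)}.$$

Therefore $R'(u)\ge c_0^2/(C^2u)$. This is not integrable at $0$, which contradicts $R>0$. $\square$

**Proof of Theorem 3.2, part 2.** By Proposition 3.6, some run with values in $(0,W)$ has $m<0$ for $\ell=\tau$. Take its road, with $w^{\max}\equiv W$, and take $\bar F>\Phi(\min y)$ large enough for (5).

For $x$ near $x_0$, the profile $y_x$ is feasible when $w_{\rm init}=x$. It minimizes $T$ by Lemma 2.1(iii). Since $|E|\le\bar FL$, the optimal value differs from $V(x)$ by at most $\lambda\bar FL$. The function $V$ is strictly concave near $x_0$, so the optimal value is not convex when $\lambda$ is small. $\square$

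### 3.3 Counterexamples

A non-convex optimal value does not by itself create local minimizers. To create them, we place a fast stretch before the run, on which the vehicle pays an almost constant price for extra kinetic energy.

For a weight $\lambda_0>0$, let

$$\ell(w)=\tau(w)+\lambda_0\Gamma w,\qquad w_c=(2\lambda_0\Gamma)^{-2/3}. \tag{15}$$

The function $\ell$ decreases up to the cruising level $w_c$ and increases after it. A *trap* is a run $y$ on an interval $[s_-,s_+]$, together with a point $s_0\in(s_-,s_+)$, such that:

- $y(s_-)=y(s_0)=y(s_+)=w_c$;
- $y\ge w_c$ on $[s_-,s_0]$ and $y\le w_c$ on $[s_0,s_+]$;
- the pair of $y$ for the function (15) satisfies $q=0$ and $m<0$.

**Proposition 3.7.** *If $\Phi$ is not of constant-power type on $(0,\infty)$, then a trap exists for some $\lambda_0>0$.*

**Proof.** Proposition 3.6 gives a run with $q>0$ and $m<0$ for $\tau$. Choose $\lambda_0$ so small that these signs persist for (15), and that $w_c$ exceeds all corners and all values of the run. Append a steep ramp up to $w_c$, keeping the signs.

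There are levels $w_h\to\infty$ along which $\Phi'(w_h)\to0$ and $\Phi''(w_h)\to0$. Indeed, $\Phi'$ is integrable at infinity, so there are $x_j\to\infty$ with $|\Phi'(x_j)|\le j^{-2}$. For large $j$, the minimum of $-\Phi'(x)+(x-x_j)^2/j$ over $|x-x_j|\le1$ is attained at an interior point. There $|\Phi'|\le j^{-2}$ and $|\Phi''|\le2/j$.

Along these levels, system (9) tends to

$$\dot q=-\lambda_0\Gamma-\Gamma q,\qquad \dot m=-2\Gamma m.$$

For the limit system there is an interval $[0,d_1]$ on which $m<0$ throughout and $q$ passes from positive to negative. Fix a level $w_h>w_c$ for which the same is true.

In front of the run place, in driving order, a ramp from $w_c$ to $w_h$, a plateau of length $d\in[0,d_1]$, and a ramp down to the initial value of the run. If both ramps are steep enough, the complete run has $m<0$ for all these $d$, and $q$ has opposite signs at $d=0$ and $d=d_1$. Choose $d$ with $q=0$. The point $s_0$ is where the ramp down from $w_h$ crosses $w_c$. $\square$

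The next proof compares different weights through the lattice identity, in the manner of Topkis [11].

**Proposition 3.8.** *If a trap exists, then the conclusion of part 3 of Theorem 3.2 holds.*

**Proof.** *Step 1: the road.* Before and after the trap, place a segment of length $1$ with $G=\frac12\Phi(w_c)-\Gamma w_c$. End the road with a segment on which $G=0$. Set $w_{\rm init}=w_c$, and take any $\bar F>\Phi(\min y)$ large enough for (5).

We define a feasible profile $w^0$ and a multiplier $k$. Before the last segment, $k=\lambda_0$, and $w^0$ equals $y$ on the trap and $w_c$ elsewhere. On the last segment we solve

$$w'=F-\Gamma w,\qquad k'=\Gamma k+\tau'(w)=\Gamma(k-\lambda_0)+\ell'(w)$$

from $(w_c,\lambda_0)$, with $F=0$ while $k>\eta\lambda_0$ and $F=-\bar F$ afterwards.

Both $w$ and $k$ decrease strictly, and $k'\le\ell'(w)$. If $w$ reached $0$, the integral of $\tau'(w)$ would diverge, because $w$ is Lipschitz. So $k$ reaches $0$ after a finite distance, while $w$ is still positive. We end the road at that point, $s=L$.

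*Step 2: $w^0$ is optimal among profiles with $w(s_0)=w_c$.* Multiply (2) by $k$ and integrate by parts, using $k(L)=0$. For every feasible $w$,

$$J_{\lambda_0}(w)=\text{const}+\int_0^L\big[\tau(w)+(\Gamma k-k')w\big]ds+\int_0^L\big[\lambda_0\psi(F)-kF\big]ds. \tag{16}$$

At every point, the force of $w^0$ minimizes the second integrand over $|F|\le\bar F$. Outside the trap, $w^0$ minimizes the first integrand, which is convex and stationary at $w^0$.

On the trap, the first integrand is $\ell(w)$. If $w(s_0)=w_c$, Lemma 2.1(iii) gives $w\ge y\ge w_c$ on $[s_-,s_0]$ and $w\le y\le w_c$ on $[s_0,s_+]$. So $\ell(w)\ge\ell(y)$ on the trap, and

$$w(s_0)=w_c\quad\Longrightarrow\quad J_{\lambda_0}(w)\ge J_{\lambda_0}(w^0). \tag{17}$$

*Step 3: better profiles on both sides.* For $x$ near $w_c$, replace $y$ by $y_x$ in $w^0$. Reconnect it to the level $w_c$ on the two adjacent segments by straight lines of slope $\pm\frac14\Phi(w_c)$. The result is feasible, and its force is positive wherever it has changed.

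The two connections have length $O(|x-w_c|)$, and $\ell'(w_c)=0$. By (16), the cost changes by

$$V(x)-V(w_c)+O(|x-w_c|^3)=\tfrac m2(x-w_c)^2+o(|x-w_c|^2).$$

Since $m<0$, we obtain feasible profiles $z^-$ and $z^+$ with

$$z^-<y<z^+\ \text{ on }[s_-,s_+],\qquad J_{\lambda_0}(z^\pm)<J_{\lambda_0}(w^0). \tag{18}$$

*Step 4: for no $\lambda>0$ does a global minimizer have $w(s_0)=w_c$.* We use the identity

$$J_\lambda=\frac{\lambda}{\lambda_0}J_{\lambda_0}+\Big(1-\frac{\lambda}{\lambda_0}\Big)T.$$

Let $w(s_0)=w_c$. If $\lambda\ge\lambda_0$, put $u=w\vee z^-$. Then $u(s_0)=w_c$ and $T(u)\le T(z^-)$. By (17) and (18), $J_\lambda(u)>J_\lambda(z^-)$. Lemma 2.1(ii) now gives $J_\lambda(w\wedge z^-)<J_\lambda(w)$.

If $\lambda\le\lambda_0$, put $u=w\wedge z^+$. Then $u(s_0)=w_c$ and $T(u)\ge T(z^+)$. So $J_\lambda(u)>J_\lambda(z^+)$, and $J_\lambda(w\vee z^+)<J_\lambda(w)$.

*Step 5: small and large weights.* Suppose that $w(s_0)\le w_c$, and put $u=w\wedge z^+$. Then $u\le y<z^+$ on $[s_0,s_+]$, so $T(u)-T(z^+)$ is at least a positive constant independent of $w$. Since $|E|\le\bar FL$, for small $\lambda$ we have $J_\lambda(u)>J_\lambda(z^+)$, and $w\vee z^+$ is better than $w$. Hence all global minimizers have $w(s_0)>w_c$ when $\lambda$ is small.

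Suppose next that $w(s_0)\ge w_c$. Put $u=w\vee z^-$ and $\delta=u-z^-\ge0$. Let $s_b$ be the point where the final braking starts, with $s_b=L$ if there is none. The force of $z^-$ is non-negative before $s_b$ and negative after it. Therefore

$$E(u)-E(z^-)\ge\int_0^{s_b}(\delta'+\Gamma\delta)\,ds+\eta\int_{s_b}^L(\delta'+\Gamma\delta)\,ds\ge\Gamma\int_{s_-}^{s_0}(y-z^-)\,ds>0.$$

Here the terms in $\delta'$ add up to $(1-\eta)\delta(s_b)+\eta\delta(L)\ge0$. Also $T(u)-T(z^-)\ge-T(z^-)$. So for large $\lambda$, uniformly in $w$, the profile $w\wedge z^-$ is better than $w$. Hence all global minimizers have $w(s_0)<w_c$ when $\lambda$ is large.

*Step 6: conclusion.* Let $j_+(\lambda)$, $j_-(\lambda)$ and $j_0(\lambda)$ be the minima of $J_\lambda$ under the conditions $w(s_0)\ge w_c$, $w(s_0)\le w_c$ and $w(s_0)=w_c$, respectively. They are attained. As functions of $\lambda>0$ they are finite and concave, hence continuous.

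By Step 4, $\min\{j_+,j_-\}<j_0$ for every $\lambda$. By Step 5, $j_+-j_-$ is negative for small $\lambda$ and positive for large $\lambda$. Let $\lambda^*$ be its largest zero.

At $\lambda^*$ there are global minimizers $w^\pm$ with $w^-(s_0)<w_c<w^+(s_0)$. By Lemma 2.1(ii), $w^+\vee w^-$ and $w^+\wedge w^-$ are global minimizers too. They are ordered and distinct, so their travel times differ.

For $\lambda$ slightly above $\lambda^*$, we have $j_-<j_+<j_0$. A profile attaining $j_+$ then has $w(s_0)>w_c$, so it is a local minimizer. It is not global. $\square$

Propositions 3.7 and 3.8 complete the proof of Theorem 3.2.

## 4 Examples

We construct traps for two common features of real engines. Both computations are analytic, and Proposition 3.8 applies to each.

**A gear change.** The traction curve of a geared vehicle is the maximum of the curves of its gears. Where two of them cross transversally, it has a convex corner $w_*$. Choose any regular levels with $w_*<w_c<w_h$, and define $\lambda_0$ by (15).

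Start from a plateau just below $w_*$, followed by a steep ramp to $w_c$. This run has $q>0$. By Proposition 3.5(iii), a crossing of $w_*$ placed in front makes $m$ as negative as we wish and leaves $q$ almost unchanged.

On a plateau at $w_h$, we have $\dot q\le-\ell'(w_h)<0$ as long as $q\ge0$. So $q$ changes sign within a length that does not depend on $m$. If $m$ starts negative enough, it stays negative over that length. Joining the pieces as in Proposition 3.7 gives a trap. All its speeds can be taken arbitrarily close to the shifting speed.

**Field weakening.** At high speed, the force of many electric drives falls as $1/v^2$. Suppose this law holds on a neighbourhood of the speeds from $v_0$ to $3v_0$. Choose units in which $v_0=1$ and $\Phi(w)=1/w$ on that range. Set $\lambda_0\Gamma=1/16$, so that $w_c=4$. We first compute in the limit $\Gamma\to0$, with this product fixed.

On a long plateau at $w=1$, system (9) approaches its equilibrium

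$$q=\frac7{16},\qquad m=\frac12\Big(\frac34-\frac78\Big)=-\frac1{16}.$$

On a plateau at $w=9$ placed in front, as long as $q\ge0$,

$$\dot q\le-\frac{19}{432},\qquad \dot m\le\frac1{324}-\frac2{81}\,m.$$

So $q$ changes sign at a length $d\le189/19<10$. Up to that length,

$$m\le\frac18-\frac3{16}e^{-20/81}\le\frac18-\frac3{16}\cdot\frac{61}{81}<0.$$

These strict inequalities persist for a finite plateau, steep ramps and small $\Gamma>0$. We obtain a trap whose climbing, cruising and top speeds are in the ratio $1:2:3$, for instance $50$, $100$ and $150$ km/h.

## 5 Conclusions and future developments

The hidden convexity found in [1] is tied to the law $P/v$. It survives the addition of a concave term of slope at most $\Gamma$, and no other change. When it survives, the relaxation of [1] already captures it.

Two questions remain open. First, part 3 of Theorem 3.2 lets the mass be large and the speeds be arbitrary. We have not characterized the curves without non-global local minimizers when the mass, the maximum grade and the range of speeds are all prescribed. Second, our results concern the continuous model. It would be useful to know how fine a discretization must be to reproduce the minimizers of Proposition 3.8.

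## Appendix A. Problem derivation

Let $\sigma$ be the arc length and $w=v^2$. With slope angle $\alpha$, rolling coefficient $c$ and the force model of [1], Newton's law reads

$$\frac M2\frac{dw}{d\sigma}=F-\Gamma w-Mg(\sin\alpha+c).$$

The substitution $s=2\sigma/M$ gives (2). It multiplies time and energy by the same constant, so the minimizers are unchanged.

The mass then appears only in $G$ and in $\bar F=Mg\mu$. Any bounded $G$ is realized, for large $M$, by the slope $\sin\alpha=G/(Mg)-c$. Taking $\bar F$ large in Theorem 3.2 therefore means loading the vehicle. As the load grows, the road becomes longer and $\sin\alpha+c$ tends to zero uniformly. The ramps are steep only relative to the engine, and the vehicle crosses them on momentum.

**Proof of Lemma 2.1.** (i) By (2) and (3), the profiles are uniformly bounded and uniformly Lipschitz. A minimizing sequence has a subsequence that converges uniformly, with forces converging weakly. The functionals $T$, $E$ and $\hat J_\lambda$ are lower semicontinuous for this convergence, by Fatou's lemma and convexity. The limit $w$ satisfies (2) and (3) and has $T(w)<\infty$, so it is positive almost everywhere. For feasible profiles, (4) passes to the limit on compact subsets of $\{w>0\}$.

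(ii) Almost everywhere on $\{w=z\}$ we have $w'=z'$. So, at almost every point, the values and forces of $w\vee z$ and $w\wedge z$ are those of $w$ and $z$ in some order.

(iii) Where $w>y$, we have $(w-y)'\le\Psi(w)-\Psi(y)\le0$, which proves the first claim. For the second, suppose that $w<y$ at some point, and let $s_1$ be the first later point at which $w=y$. Just before $s_1$, local Lipschitz continuity of $\Psi$ gives $(y-w)'\ge-C(y-w)$. Then $y-w$ cannot vanish at $s_1$, a contradiction. $\square$
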